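# How Little Control Makes Asynchronous Policy Iteration Fail: The Critical Horizon of Nearly Uniform Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams and Baird (1993) showed that policy iteration, carried out one state at a time in an arbitrary order, always converges when the horizon $H=1/(1-\gamma)$ is less than 2 and can cycle when it is greater. In their counterexamples the action determines the next state. This paper asks what happens when actions have almost no effect on the next state. Suppose that every transition probability is within a factor $1\pm\varepsilon$ of that given by one fixed distribution. The main result is that cycling remains possible for every $\varepsilon>0$, and that the critical horizon is
$$\exp\Theta\big(\varepsilon^{-1}\ln\varepsilon^{-1}\big).$$
With $n$ states, the largest relative departure from uniform transitions that guarantees convergence for all rewards, discounts, initial conditions and update orders is $\Theta(\ln\ln n/\ln n)$. In the counterexamples neither rewards nor transitions depend on the current state, and the critic starts out exactly correct. If the departure is measured in total variation instead, the critical horizon is exactly $1+1/\varepsilon$.

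## 1 Introduction

### 1.1 Overview

Williams and Baird (1993) modeled an actor-critic system by a stored policy and a stored value function, each revised one state at a time. With greedy policy revisions, they proved convergence under every fair order of updates when $\gamma<1/2$, and they gave a deterministic counterexample for every $\gamma>1/2$.

At the opposite extreme from a deterministic environment is one that draws the next state from a fixed distribution $\mu$, whatever the state and action. There the critic's errors cancel when actions are compared, so the algorithm converges for every $\gamma$. We ask how far one must move from this extreme before it can fail. Call a task *$\varepsilon$-flat* with respect to a positive probability distribution $\mu$ if its transition probabilities satisfy
$$|p^a_{xy}-\mu(y)|\le\varepsilon\mu(y)\qquad\text{for all }x,a,y.$$

We prove two results, stated here as $\varepsilon\to0$.

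1. On an $\varepsilon$-flat task, convergence is guaranteed if either $H$ or $1/\min_y\mu(y)$ is at most $(1/\varepsilon)^{(1/160-o(1))/\varepsilon}$.
2. Convergence can fail, with $\mu$ uniform, as soon as both $H$ and the number of states exceed $(1/\varepsilon)^{(45+o(1))/\varepsilon}$.

The tasks in the second result are multi-armed bandits with an irrelevant state attached. The algorithm nevertheless returns to the worst possible policy infinitely often.

### 1.2 Earlier Work on Asynchronous Policy Iteration

The closest results are Theorems 4.2.2 and 4.2.10 of Williams and Baird (1993), which locate the threshold $\gamma=1/2$. Their other guarantees for the same operators require a monotone initial condition or a random order of updates (see also Bertsekas & Tsitsiklis, 1996). Singh and Gullapalli (1993), Bertsekas and Yu (2010; 2012), and Tian, Young, and Sutton (2022) obtain convergence by changing the update rule. Chen (2026) and Oliviers and Vinnicombe (2026) give counterexamples for related Monte Carlo methods. Here the original rule is kept, the order and initial condition are arbitrary, and only the environment is restricted.

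Rapid mixing accelerates synchronous value iteration through contraction in the span seminorm (Puterman, 1994, Section 6.6). Mustafin, Olshevsky, and Paschalidis (2024) study its effect on asynchronous value iteration. For our problem, a span argument guarantees convergence when $H<1+1/\varepsilon$. Section 5 shows that no larger threshold follows from total variation bounds alone.

Our convergence proof borrows two ideas. First, under a fixed policy, a suitably weighted $\ell_1$ norm of the Bellman residual cannot increase under a single-state backup (Frommer & Szyld, 2023; Sharifnassab & Sutton, 2026). We replace this norm by a one-parameter family of quantities and control them while the policy changes. Second, we organize time by nested turning points, as in the memory sequence of Preisach hysteresis (Brokate & Sprekels, 1996).

### 1.3 Organization of the Paper

Section 2 fixes notation. Section 3 proves the convergence theorem, and Section 4 constructs the counterexamples. Section 5 combines the two and treats total variation. Section 6 discusses what remains open.

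## 2 Mathematical Preliminaries

### 2.1 Tasks and Operators

A task has a set $X$ of $n$ states, a finite action set $A$, transition probabilities $p^a_{xy}$, expected rewards $R(x,a)$, and a discount $\gamma\in(0,1)$. Its optimal value function is $v^*$, and its lookahead values are
$$L^v(x,a)=R(x,a)+\gamma\sum_yp^a_{xy}v(y).$$
The following operators act on a policy-value pair $(\pi,v)$.

- The backup $B_x$ replaces $v(x)$ by $L^v(x,\pi(x))$.
- The improvement $I_x$ replaces $\pi(x)$ by a *greedy* action, meaning any maximizer of $L^v(x,\cdot)$.
- The improvement $I_{x,a}$ replaces $\pi(x)$ by $a$ if $L^v(x,a)\ge L^v(x,\pi(x))$.

Let $\mathcal S_1$ consist of all $B_x$ and $I_x$, and let $\mathcal S_2$ consist of all $B_x$ and $I_{x,a}$. A *forever sequence* from one of these sets uses each of its members infinitely often. A run *converges to optimality* if its value functions tend to $v^*$ and its policies are eventually all optimal.

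We use Lemmas 3.5.3 and 4.2.3 and Theorem 4.2.5 of Williams and Baird (1993) in the following form.

**Proposition 2.1.1** *A backup along a prescribed action is nonexpansive in the maximum norm, and a composition of such backups that includes every state is a $\gamma$-contraction. Under a forever sequence from $\mathcal S_1$ or $\mathcal S_2$, the value functions are bounded, and their limit superior at each state $x$ is at most $v^*(x)$.*

### 2.2 Errors and Gaps

Define the *error* $u=v^*-v$ and the *gaps* $\Delta(x,a)=v^*(x)-L^{v^*}(x,a)\ge0$. A policy is optimal exactly when all its actions have gap zero. The *cost* of action $a$ at $x$ is
$$v^*(x)-L^v(x,a)=\Delta(x,a)+\gamma\sum_yp^a_{xy}u(y).$$
A backup writes the cost of the current action into $u(x)$. A greedy action is one of least cost.

### 2.3 Flat Tasks

Adjoin to $X$ a point $\partial$ at which $u(\partial)=0$ permanently. Define a probability distribution by $\nu(x)=\gamma\mu(x)$ on $X$ and $\nu(\partial)=1-\gamma$. Write $\langle g\rangle$ for the $\nu$-average of $g$, and put $\|g\|_1=\langle|g|\rangle$ and $g^+=\max(g,0)$.

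The *mean* of $u$ is $z=\langle u\rangle$, and its *deviation* is $d=u-z$. The cost of $a$ at $x$ equals $z$ plus the *offset*
$$\eta(x,a,d)=\Delta(x,a)+\gamma\sum_{y\in X}\big(p^a_{xy}-\mu(y)\big)d(y).$$
In an $\varepsilon$-flat task,
$$|\eta(x,a,d)-\eta(x,a,d')|\le\varepsilon\|d-d'\|_1. \tag{1}$$

## 3 Convergence Results for Flat Tasks

Fix an $\varepsilon$-flat task with $\varepsilon>0$, an initial pair, and a forever sequence from $\mathcal S_1$ or $\mathcal S_2$. Put $\kappa=4\varepsilon$ for $\mathcal S_1$ and $\kappa=2|A|\varepsilon$ for $\mathcal S_2$.

In this section time counts backups only. Step $t$ leads from time $t$ to time $t+1$. It backs up a state $x_t$ and writes
$$u_{t+1}(x_t)=z_t+\eta_t,$$
where $\eta_t$ is the offset of the action used.

Offsets are eventually at most about $\kappa$ times the largest recurring deviation. A nonconvergent run must therefore keep amplifying small offsets into large deviations. We show that this forces the mean to travel a very long distance.

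### 3.1 The Effect of Policy Changes

For a time interval $[s,t]$, define its *radius*, *range* and *drive* by
$$\rho[s,t]=\max_{s\le r\le t}\|d_r-d_s\|_1,\qquad Z[s,t]=\max_{s\le r,r'\le t}(z_r-z_{r'}),\qquad \sigma[s,t]=\sum_x\nu(x)\sigma_x.$$
Here $\sigma_x$ is the largest value of $|\eta_r-d_s(x)|$ over steps $s\le r<t$ with $x_r=x$, and is zero if there are no such steps. If each state's offset were constant, the drive would be the weighted absolute Bellman residual, at time $s$, of the states that get backed up.

**Lemma 3.1.1 (Switching Lemma)**

*i. If $s\le r<r'<t$ and $x_r=x_{r'}$, then $\eta_{r'}\le\eta_r+\kappa\rho[s,t]$.*

*ii. If $\|d_t\|_1\le D$ for all large $t$, then eventually $|\eta_t|\le\kappa D$ and every policy action has gap at most $\kappa D$.*

**Proof.** Let $\chi=1$ for $\mathcal S_1$ and $\chi=|A|-1$ for $\mathcal S_2$, so that $\kappa=2(\chi+1)\varepsilon$. Fix a state $x$, a function $d^\circ$, and a stretch of the run on which $\|d-d^\circ\|_1\le D$. By (1), the offset of each action $a$ stays within $\varepsilon D$ of $\phi(a)=\eta(x,a,d^\circ)$.

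Draw an arrow $a\to a'$ if $a'$ costs no more than $a$ at some moment of the stretch. Along an arrow, $\phi$ increases by at most $2\varepsilon D$.

Any action held at $x$ during the stretch is joined to any action held later in it by a path of at most $\chi$ arrows. For $\mathcal S_1$, the later action either is the same or was greedy when installed. For $\mathcal S_2$, the successive switches give a path, and a shortest path has at most $|A|-1$ arrows. Taking $d^\circ=d_s$ and $D=\rho[s,t]$ proves (i).

For (ii), take $d^\circ=0$ and a tail of the run, so that $\phi=\Delta(x,\cdot)$. Let $a^*$ be optimal at $x$. Once $I_x$ or $I_{x,a^*}$ has occurred in the tail, there is likewise a path of at most $\chi$ arrows from $a^*$ to the current action. That action has gap at most $2\chi\varepsilon D$, and its offset has absolute value at most $(2\chi+1)\varepsilon D$. □

### 3.2 Two Convex Functions

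Part (i) says that the offsets written at each state are almost nonincreasing. To use this, define a *frame of width $\omega$* on $[s,t]$ to consist of:

- a set $Y\subseteq X$ containing every state backed up in the interval;
- functions $\zeta_s\ge\zeta_{s+1}\ge\dots\ge\zeta_t$ on $Y$ such that $\zeta_{r+1}$ differs from $\zeta_r$ only at $x_r$, and $0\le\eta_r-\zeta_{r+1}(x_r)\le\omega$.

In the *standard frame*, $Y$ is exactly the set of states backed up, $\zeta_s(x)$ is the first offset written at $x$ in the interval, and $\zeta_{r+1}(x_r)=\min\{\zeta_r(x_r),\eta_r\}$. By the Switching Lemma this is a frame of width $\omega$ for every $\omega\ge\kappa\rho[s,t]$.

Given any frame, put $w_r=u_r-\zeta_r$ on $Y$ and define
$$G_r(\lambda)=\sum_{x\in Y}\nu(x)\big(\lambda-w_r(x)\big)^+,\qquad F_r(\lambda)=G_r(\lambda)+z_r-\lambda.$$
Both functions are convex and 1-Lipschitz. The function $G_r$ is nondecreasing and $F_r$ is nonincreasing. They meet at $\lambda=z_r$, at the *height*
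$$P_r=G_r(z_r)=F_r(z_r)=\sum_{x\in Y}\nu(x)\big(\zeta_r(x)-d_r(x)\big)^+.$$

Step $r$ changes $w$ only at $x=x_r$. It gives $w_{r+1}(x)\in[z_r,z_r+\omega]$ and
$$z_{r+1}-z_r=\nu(x)\big[w_{r+1}(x)-w_r(x)+\zeta_{r+1}(x)-\zeta_r(x)\big].$$
Substituting into the definitions, we obtain
$$G_r(\lambda)-G_{r+1}(\lambda)=\nu(x)\big(\lambda-w_r(x)\big)^+\qquad\text{if }\lambda\le z_r, \tag{2}$$
$$F_r(\lambda)-F_{r+1}(\lambda)=\nu(x)\big[(w_r(x)-\lambda)^++\zeta_r(x)-\zeta_{r+1}(x)\big]\qquad\text{if }\lambda\ge z_r+\omega. \tag{3}$$
Both right-hand sides are nonnegative. Thus $G(\lambda)$ cannot increase while the mean stays at or above $\lambda$. While the mean stays at or below $\lambda$, the quantity $F(\lambda+\omega)$ cannot increase, so $F(\lambda)$ cannot exceed its starting value by more than $\omega$.

**Lemma 3.2.1 (Radius Lemma)** *In the standard frame on $[s,t]$, with $\sigma=\sigma[s,t]$, we have $P_s\le\sigma$ and $\|d_r-d_s\|_1\le2P_r+4\sigma$ for $s\le r\le t$.*

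**Proof.** Each $\zeta_r(x)$ is an offset written at $x$ in the interval, so $|\zeta_r(x)-d_s(x)|\le\sigma_x$. This gives $P_s\le\sigma$ and
$$\sum_{x\in Y}\nu(x)\big(d_s(x)-d_r(x)\big)^+\le P_r+\sigma.$$

Let $y=\max_{s\le q\le t}(z_q-z_s)\ge0$. A backup of $x$ at step $q$ writes
$$u_s(x)+(z_q-z_s)+\big(\eta_q-d_s(x)\big)\le u_s(x)+y+\sigma_x,$$
and $u$ does not change outside $Y$. Averaging gives $y\le\nu(Y)y+\sigma$.

Outside $Y$, including at $\partial$, we have $d_s-d_r=z_r-z_s\le y$. These points therefore contribute at most $(1-\nu(Y))y\le\sigma$ to $\langle(d_s-d_r)^+\rangle$. Since $d_s-d_r$ has average zero, its norm is $2\langle(d_s-d_r)^+\rangle\le2(P_r+2\sigma)$. □

**Lemma 3.2.2 (Drive Lemma)** *If $\alpha\le z_r\le\beta$ throughout $[s,t]$, then in any frame of width $\omega$ on this interval,*
$$\sigma[s,t]\le\big(P_s-G_t(\alpha)\big)+\big(P_s-F_t(\beta+\omega)\big)+\omega.$$

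**Proof.** Let $\sum'$ denote a sum over the states backed up in $[s,t]$. If $x_r=x$, then
$$\eta_r-d_s(x)=\big[\eta_r-\zeta_{r+1}(x)\big]-\big[\zeta_s(x)-\zeta_{r+1}(x)\big]+\big[z_s-w_s(x)\big].$$
Hence
$$\sigma[s,t]\le\omega+{\sum}'\nu\,(\zeta_s-\zeta_t)+{\sum}'\nu\,|z_s-w_s|.$$
Summing (2) and (3) over the steps, and keeping the positive-part term only at each state's first backup, gives
$$G_t(\alpha)\le G_s(\alpha)-{\sum}'\nu\,(\alpha-w_s)^+,$$
$$F_t(\beta+\omega)\le F_s(\beta+\omega)-{\sum}'\nu\,(w_s-\beta-\omega)^+-{\sum}'\nu\,(\zeta_s-\zeta_t).$$
The first right-hand side is a nondecreasing function of $\alpha$. The second is a nonincreasing function of $\beta+\omega$, because $\nu(Y)\le1$. We may therefore replace both $\alpha$ and $\beta+\omega$ by $z_s$ on the right. Adding the resulting inequalities proves the lemma. □

### 3.3 Turning Points of the Mean

Fix times $s\le t^*$ and put $t_0=s$. As long as $t_{i-1}<t^*$, let $s_i$ be the last minimizer of $z$ on $[t_{i-1},t^*]$, and let $t_i$ be the last maximizer of $z$ on $[s_i,t^*]$. We have $t_i>t_{i-1}$, since otherwise $z$ would be constant on $[t_{i-1},t^*]$ and $s_i$ would equal $t^*$. So the construction ends at $t^*$.

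Write $\alpha_i=z_{s_i}$, $\beta_i=z_{t_i}$ and $\ell_i=\beta_i-\alpha_i$. On $[s_i,t^*]$ the mean stays in $[\alpha_i,\beta_i]$. These intervals are nested, so the *swings* $\ell_i$ are nonincreasing.

In any frame of width $\omega$ covering $[t_{i-1},t_i]$, the heights $h_i=P_{t_i}$ satisfy
$$h_i-\omega\le F_{s_i}(\beta_i)\le F_{s_i}(\alpha_i)=G_{s_i}(\alpha_i)\le G_{t_{i-1}}(\alpha_i)\le h_{i-1}. \tag{4}$$
The first inequality follows from (3) and the third from (2). The other two use monotonicity in $\lambda$. Each swing therefore adds at most $\omega$ to the height. The next lemma shows that swings of comparable size cannot keep doing so.

**Lemma 3.3.1 (Swing Lemma)** *Let $1\le i\le j$. In any frame of width $\omega$ covering $[t_i,t_j]$:*

*i. $h_j\le h_i+\ell_i$;*

*ii. if $\ell_j\ge\theta\ell_i>0$, then $h_j\le h_i+2\omega/\theta$.*

**Proof.** By the Lipschitz property and (2),
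$$h_j\le G_{t_j}(\alpha_i)+\ell_i\le G_{t_i}(\alpha_i)+\ell_i\le h_i+\ell_i.$$

For (ii), let $i<k\le j$. Then $\beta_k=(1-\xi)\alpha_k+\xi\beta_i$, where $\xi=\ell_k/(\beta_i-\alpha_k)\in[\theta,1]$. By (3), $F_{s_k}(\beta_i)\le h_i+\omega$. Convexity and (4) now give
$$h_k\le\omega+(1-\xi)h_{k-1}+\xi(h_i+\omega).$$
Thus $h_k-h_i\le2\omega+(1-\xi)(h_{k-1}-h_i)$, and the bound follows by induction on $k$. □

### 3.4 A Bound on Amplification

From now on assume $\kappa\le10^{-3}$, and set
$$\delta=7\sqrt\kappa<\tfrac14,\qquad J=\Big\lfloor\frac1{20\kappa}\Big\rfloor,\qquad N_1=\kappa\,\delta^{-J}.$$
The Swing Lemma allows a gain of order $\omega$ each time the swings shrink by a factor of 2. The next proof shows that such a gain actually requires them to shrink by a factor of $1/\delta$. This is the source of the logarithm in the exponent.

**Lemma 3.4.1 (Amplification Lemma)** *Every interval satisfies*
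$$\rho[s,t]\le\max\big\{12\,\sigma[s,t],\;Z[s,t]/N_1\big\}.$$

**Proof.** We use induction on $t-s$, the case $s=t$ being trivial. Drop the argument $[s,t]$ and suppose that $\rho>Z/N_1$. Use the standard frame, with $\omega=\kappa\rho>0$. Choose $t^*\in[s,t]$ with $\|d_{t^*}-d_s\|_1=\rho$ and form its turning points. Every swing satisfies $\ell_i\le Z<\delta^{-J}\omega$.

*Claim.* If $1\le i\le j$, $\;0<\ell_i\le\delta^{-(J-2)}\omega$ and $\ell_j\ge\delta\ell_i$, then $h_j\le h_i+3\omega$.

Suppose not, and for the given $i$ take the least offending $j$. Write $h=h_{j-1}$. By minimality and (4),
$$h_j>h>h_i+2\omega. \tag{5}$$

We first show that the interval $[t_i,t_{j-1}]$ has small drive. By (4) and (5),
$$h-\omega\le F_{s_j}(\beta_j)\le F_{s_j}(\alpha_j)\le G_{t_{j-1}}(\alpha_j)\le G_{t_{j-1}}(\beta_{j-1})=h.$$
So $F_{s_j}$ varies by at most $\omega$ on $[\alpha_j,\beta_j]$, and $G_{t_{j-1}}$ varies by at most $\omega$ on $[\alpha_j,\beta_{j-1}]$. Both intervals lie in $[\alpha_i,\beta_i]$ and have length at least $\delta\ell_i$. A convex function lies above the extension of any of its chords, so
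$$G_{t_{j-1}}(\alpha_i)\ge h-\omega-\omega/\delta,\qquad F_{s_j}(\beta_i)\ge h-\omega-\omega/\delta.$$
By (3) and the Lipschitz property,
$$F_{t_{j-1}}(\beta_i+\omega)\ge F_{s_j}(\beta_i+\omega)\ge h-2\omega-\omega/\delta.$$
The Drive Lemma and (5) give
$$\sigma[t_i,t_{j-1}]\le2(h_i-h)+4\omega+2\omega/\delta\le2\omega/\delta.$$

This interval is shorter than $[s,t]$, and
$$Z[t_i,t_{j-1}]/N_1\le\ell_i/N_1\le49\omega\le24\omega/\delta.$$
The induction hypothesis therefore gives $\rho[t_i,t_{j-1}]\le24\omega/\delta$.

It follows that the interval has a much narrower frame. Keep the same set $Y$. On the states backed up in $[t_i,t_{j-1}]$, let $\zeta'$ be the standard frame of that interval. On the rest of $Y$, let $\zeta'=\zeta$. This frame has width $\omega'=24\kappa\omega/\delta$. Denote its heights by $h'_k$.

At time $t_i$ we have $\zeta'\le\zeta+\omega$, because the next offset written at $x$ is at most $\zeta_{t_i}(x)+\omega$. Hence $h'_i\le h_i+\omega$. At time $t_{j-1}$ we have $\zeta'\ge\zeta$, because where they differ $\zeta'$ is a minimum over fewer offsets. Hence $h'_{j-1}\ge h$. The Swing Lemma in the new frame yields
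$$h\le h'_{j-1}\le h_i+\omega+2\omega'/\delta=h_i+\omega+\tfrac{48}{49}\omega.$$
This contradicts (5) and proves the claim.

Now group the indices $i\ge1$ by the size of $\ell_i$. Each group consists of consecutive indices, and entering a group adds at most $\omega$ to the height, by (4). Including that entry, the gains are as follows.

- The group with $\ell_i\le\omega$ adds at most $2\omega$, by part (i) of the Swing Lemma.
- For $1\le k\le J-2$, the group with $\delta^{-(k-1)}\omega<\ell_i\le\delta^{-k}\omega$ adds at most $4\omega$, by the claim.
- The remaining swings fall into at most $\lceil2\log_2(1/\delta)\rceil\le\log_2(1/\kappa)$ groups, within each of which they differ by a factor of at most 2. Each adds at most $5\omega$, by part (ii) of the Swing Lemma.

Since $h_0=P_s\le\sigma$, we obtain
$$P_{t^*}\le\sigma+\kappa\rho\big(4J+5\log_2(1/\kappa)\big)\le\sigma+\rho\big(\tfrac15+\tfrac1{20}\big).$$
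The Radius Lemma gives $\rho\le6\sigma+\rho/2$, so $\rho\le12\sigma$. □

### 3.5 The Convergence Theorem

**Theorem 3.5.1 (Flat Convergence)** *Let a task be $\varepsilon$-flat with respect to $\mu$. Put $\kappa=4\varepsilon$ for $\mathcal S_1$ and $\kappa=2|A|\varepsilon$ for $\mathcal S_2$. Suppose that $0<\kappa\le10^{-3}$ and*
$$N:=\min\Big\{H,\;\frac1{\min_y\mu(y)}\Big\}\le\frac{\kappa}{10}\,(49\kappa)^{-\frac12\lfloor1/(20\kappa)\rfloor}.$$
*Then every forever sequence from the corresponding set of operators, applied to any initial pair, yields convergence to optimality.*

**Proof.** The hypothesis says that $N\le N_1/10$. Let $\bar D=\limsup\|d_t\|_1$ and $\bar u=\limsup\|u_t\|_\infty$, both finite by Proposition 2.1.1.

For any $D>\bar D$, the Switching Lemma gives $|\eta_t|\le\kappa D$ eventually. Every state is backed up infinitely often and $|z_t|\le\gamma\|u_t\|_\infty$. Hence $\bar u\le\gamma\bar u+\kappa D$, that is, $\bar u\le H\kappa D$. The gaps of the policy actions are also eventually at most $\kappa D$. As there are finitely many gaps, it suffices to prove that $\bar D=0$.

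Suppose $\bar D>0$, and put $D=2\bar D$ and $W=\kappa D$. After discarding finitely many steps, we have at all times
$$\|d_t\|_1\le D,\qquad|\eta_t|\le W,\qquad\|u_t\|_\infty\le2HW.$$
In particular $\nu(\partial)|d_t(\partial)|\le2W$. For $x\in X$ we have both $|d_t(x)|\le4HW\le HD$ and $|d_t(x)|\le D/(\gamma\mu(x))$. Using both bounds if $\gamma\ge1/2$, and the first otherwise, gives
$$|d_t(x)|\le2ND\qquad(x\in X). \tag{6}$$

Call $t$ *calm* if $\|d_t\|_1\le8W$. Since $\langle d_t\rangle=0$, the time $t$ is calm whenever $d_t\le2W$ throughout $X$, and also whenever $d_t\ge-2W$ throughout $X$.

Calm times exist. Indeed, let $\bar z=\limsup z_t$. Eventually $u_t\le\bar z+3W/2$ on $X$, and infinitely often $z_t\ge\bar z-W/2$.

Let $t$ be any time after the first calm time, and let $s\le t$ be the last calm time up to $t$. We claim that $|z_r-z_s|\le2ND$ throughout $[s,t]$. Otherwise take the first violating $r$, and suppose that $z_r>z_s+2ND$, the other case being symmetric. A state not backed up since time $s$ has $u_r(x)<z_r$, by (6). Every other state has $u_r(x)\le z_r+W$, because $z_r$ is the largest mean since time $s$. So $r$ is calm, contrary to the choice of $s$.

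Thus $Z[s,t]\le4ND\le0.4\,N_1D$. Also $\sigma[s,t]\le W+\|d_s\|_1\le9W$. The Amplification Lemma gives
$$\|d_t\|_1\le8W+\max\{108W,\;0.4D\}\le0.408D=0.816\,\bar D.$$
This holds for all large $t$, contradicting the definition of $\bar D$. □

## 4 Counterexamples in Flat Tasks

**Theorem 4.0.1 (Flat Counterexamples)** *Let $0<\varepsilon\le1$, $m=\lceil1/\varepsilon\rceil$ and $N_2=(150m)^{45m}$. For every $n\ge N_2$ and every $\gamma$ with $H\ge N_2$, there is an $n$-state task with discount $\gamma$ and $O(m\ln(2m))$ actions such that:*

*i. the task is $\varepsilon$-flat with respect to the uniform distribution;*

*ii. its rewards and transition probabilities do not depend on the current state;*

*iii. for some initial pair with $v_0=v^*$ and some periodic forever sequence from $\mathcal S_1$, there is a moment in every period at which all states hold the unique worst action.*

Every greedy action in the construction is unique. Replacing each $I_x$ by the composition of all the $I_{x,a}$ therefore gives the same conclusion for $\mathcal S_2$.

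### 4.1 Relaxations

To *relax holding $K$*, where $K\subseteq X$, is to sweep repeatedly through the backups of the states outside $K$ and pass to the limit. A sweep is a $\gamma$-contraction in those coordinates. The limit is therefore the unique error function that is unchanged on $K$ and fixed by all the other backups.

**Lemma 4.1.1 (Finite Sweeps Lemma)** *Suppose that a finite sequence of relaxations and operators $I_x$ takes $(\pi_0,v^*)$ back to itself. Suppose that every $I_x$ occurs, that every state is outside the held set in some relaxation, and that the greedy action is unique at each application of an $I_x$. Replace each relaxation by $q$ sweeps and repeat the sequence indefinitely. For large $q$, this forever sequence, applied to $(\pi_0,v^*)$, reproduces the policies of the original cycle in every period.*

**Proof.** First force the policies to be those of the original cycle, and let $\Phi_q$ be the resulting one-period map on value functions. Backups are nonexpansive. By induction along the cycle started at $v^*$, the value function after each stage therefore tends to its original counterpart as $q\to\infty$. In particular $\Phi_qv^*\to v^*$.

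By Proposition 2.1.1, $\Phi_q$ is a $\gamma$-contraction, so
$$\|\Phi_q^iv^*-v^*\|_\infty\le H\|\Phi_qv^*-v^*\|_\infty\qquad\text{for all }i.$$
The convergence after each stage is thus uniform over all periods. For large $q$, the finitely many strict inequalities that determine the greedy actions persist. The forced policies are then exactly those chosen by the $I_x$. □

### 4.2 The Task

It suffices to treat $\varepsilon=1/m$. In this section put
$$\Lambda=150m,\qquad J=42m,\qquad M=\lceil\log_2(4mN_2)\rceil.$$
Since $\Lambda\le2^{8m}$, we have $N_2\le2^{360m^2}$ and $M\le400m^2$.

Let $\mu$ be uniform. A *unit* is a set of $\lceil2n/N_2\rceil\le3n/N_2$ states. Its $\nu$-weight $k$ satisfies $k\ge1/N_2\ge1-\gamma$. Write $k_r=\Lambda^{J+1-r}k$ for $0\le r\le J+1$, and choose the following disjoint blocks of states:

- $E$ and $E'$, each of weight $k$;
- $T_r$ and $U_r$, each of weight $k_r$, for $1\le r\le J$;
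- $S_0,S_1,\dots,S_M$, each of weight $k_0$.

These require at most $(M+2)\Lambda^{J+1}\le\Lambda^{J+3}/3\le N_2/3$ units, so they fit in $X$.

The actions are $0,1,\dots,M$. Action $i$ has reward $-c_i$, where $c_0=0$ and $c_i=2^i$ for $i\ge1$. Action 0 moves to a uniformly random state. Action $i\ge1$ moves to each state of $S_i$ with probability $(1+\varepsilon)/n$, to each state of $S_0$ with probability $(1-\varepsilon)/n$, and to each other state with probability $1/n$. Thus $v^*=0$ and $\Delta(x,i)=c_i$, and parts (i) and (ii) of the theorem hold.

The errors we encounter are constant on each block. For $i\ge1$, the cost of action $i$ minus the cost of action 0 is then
$$c_i+\varepsilon k_0\big(u(S_i)-u(S_0)\big). \tag{7}$$
In particular, action 0 is uniquely greedy when all the $S$ blocks have the same error.

For $K\subseteq X$, define
$$f_K(z)=\sum_{x\in K\cup\{\partial\}}\nu(x)\big(u(x)-z\big).$$
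Here and in the rest of this section, $z$ denotes an arbitrary real level. Suppose that all states outside $K$ use action $i$, and that either $i=0$ or $K$ misses the $S$ blocks. Relaxing holding $K$ then gives all those states one common error $z$, determined by
$$c_i+f_K(z)=0. \tag{8}$$
This is the fixed-point equation for their backups.

### 4.3 Making a Bad Action Greedy

Call a policy-value pair *ready at level $z$* if $\pi\equiv0$ and all the $S$ blocks have error $z$. Call it *lured to $i$ at level $z$* if $\pi\equiv i$ and all the $U$ blocks have error $z$. Define gains
$$g_0=\varepsilon/2,\qquad g_r=g_{r-1}(1+g_{r-1}/8).$$

A held set $K$ pulls the other errors upward with strength $b=f_K(z)$. This pull can make an action with gap about $\varepsilon b$ look best. Following that action for a while raises the error on a new block. Holding this block too strengthens the pull, so that a still worse action can be made to look best. The next lemma applies this idea recursively.

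**Lemma 4.3.1 (Luring Lemma)** *Let $0\le r\le J$, and let $K$ be a union of blocks from among $E,E',T_{r+1},\dots,T_J$. Suppose that the pair is ready at level $z$, and that $b=f_K(z)$ satisfies $g_0b\ge c_1$. Let $1\le i\le M$ satisfy $c_i\le g_rb$. Then some finite sequence of relaxations and improvements, with unique greedy actions and with $u$ unchanged on $K$, produces a pair lured to $i$ at a level $z'$ with*
$$|z'-z|\le3(b+c_i)/k_r.$$

**Proof.** The function $f_K$ has slope $-\lambda$, where
$$\lambda=1-\gamma+\nu(K)\le3k+\sum_{q=r+1}^Jk_q\le3k_{r+1}=3k_r/\Lambda.$$
We use induction on $r$.

For $r=0$, relax holding $K\cup S_i$. By (8), the other states reach the level $z'=z+b/(\lambda+k_0)$. Expression (7) equals $c_j>0$ for each action $j\ne0,i$. For action $i$ it equals
$$c_i-\frac{\varepsilon bk_0}{\lambda+k_0}<c_i-\frac{\varepsilon b}2\le0.$$
Applying every $I_x$ completes this case.

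Now let $r\ge1$. If $c_i\le g_{r-1}b$, the induction hypothesis applies directly. Otherwise let $j\ge1$ be the largest index with $c_j\le g_{r-1}b$, and write $c=c_j$. Then $j<i$ and
$$c>g_{r-1}b/2\ge b/(4m).$$
Carry out the following steps.

1. Use the induction hypothesis to reach a pair lured to $j$ at a level $z_1$, where $|z_1-z|\le3(b+c)/(\Lambda k_r)$.
2. Relax holding $K\cup U_r$. By (8), all other states, including those of $T_r$, reach a level $z_2$ with
$$(\lambda+k_r)(z_2-z)=b+c+k_r(z_1-z).$$
3. Apply every $I_x$. The $S$ blocks have equal errors, so this installs action 0.
4. Relax holding $K\cup U_r\cup T_r$. By (8), the pair is now ready at level
$$z_3=z_2-\frac{c}{\lambda+2k_r}.$$

These formulas give
$$|z_3-z|\le\Big(1+\frac3\Lambda+\frac12\Big)\frac{b+c}{k_r}\le\frac{2(b+c)}{k_r}.$$
Put $K'=K\cup T_r$ and
$$b'=f_{K'}(z_3)=b-\lambda(z_3-z)+\frac{k_rc}{\lambda+2k_r}.$$
Since $b+c\le5mc$, the middle term has absolute value at most $6(b+c)/\Lambda\le c/5$. The last term lies between $0.49c$ and $c/2$. Therefore
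$$b\,(1+g_{r-1}/8)\le b+c/4\le b'\le b+c.$$

It follows that $c_i\le g_rb\le g_{r-1}b'$ and $c_1\le g_0b'$. Apply the induction hypothesis to $K'$, $z_3$ and $i$. It produces a pair lured to $i$ at a level $z'$ with
$$|z'-z|\le\frac{2(b+c)}{k_r}+\frac{3(b'+c_i)}{\Lambda k_r}\le\frac{3(b+c_i)}{k_r}.\qquad\square$$

**Lemma 4.3.2 (Gain Lemma)** *$g_J\ge N_2$.*

**Proof.** Put $y_r=g_r/8$. Then $y_0=1/(16m)$ and $y_{r+1}=y_r(1+y_r)$, so
$$\frac1{y_{r+1}}=\frac1{y_r}-\frac1{1+y_r}.$$
While $y_r\le1$, its reciprocal drops by at least $1/2$ per step. Hence $y_{32m-2}\ge1$ and $y_{32m}\ge2$. Since $y_{r+1}\ge y_r^2$,
$$y_{42m}\ge2^{2^{10m}}\ge2^{360m^2}\ge N_2.\qquad\square$$

### 4.4 Closing the Cycle

**Proof of Theorem 4.0.1.** Start with $u=0$, with action $M$ on $E$ and action 0 elsewhere.

Relax holding $X\setminus E$. This sets $u(E)=c_M/(1-k)$. Apply every $I_x$, which installs action 0. The pair is now ready at level 0, and $K=E\cup E'$ has
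$$b=f_K(0)\ge kc_M\ge c_M/N_2\ge4m.$$
Thus $g_0b\ge2=c_1$, and $g_Jb\ge c_M$ by the Gain Lemma. The Luring Lemma with $r=J$ installs the worst action $M$ at every state, while keeping $u(E')=0$.

Relax holding $E'$. The $S$ blocks now have equal errors, so applying $I_x$ for every $x\notin E'$ installs action 0 at those states. Relax holding $E'$ once more. By (8), this gives $u=0$ everywhere.

We have reached the initial pair with $E$ and $E'$ interchanged. Repeating the procedure with their roles exchanged closes the cycle. Every $I_x$ has occurred and every state has been relaxed, so the Finite Sweeps Lemma proves (iii). □

## 5 Other Results

Say that a task *admits failure* if some forever sequence from $\mathcal S_1$, applied to some initial pair, does not converge to optimality. Let $H_c(\varepsilon)$ be the infimum of the horizons of the $\varepsilon$-flat tasks that admit failure. Let $\varepsilon_c(n)$ be the infimum of those $\varepsilon$ for which some $n$-state task, $\varepsilon$-flat with respect to the uniform distribution, admits failure.

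**Corollary 5.0.1** *As $\varepsilon\to0$ and $n\to\infty$ respectively, each of the ratios*
$$\frac{\ln H_c(\varepsilon)}{\varepsilon^{-1}\ln\varepsilon^{-1}}\qquad\text{and}\qquad\frac{\varepsilon_c(n)}{\ln\ln n/\ln n}$$
*lies between $1/160-o(1)$ and $45+o(1)$.*

**Proof.** With $\kappa=4\varepsilon$, we have
$$\ln(N_1/10)\sim\tfrac1{160}\,\varepsilon^{-1}\ln\varepsilon^{-1},\qquad\ln N_2\sim45\,\varepsilon^{-1}\ln\varepsilon^{-1}.$$
Theorems 3.5.1 and 4.0.1 give the first assertion. If $\varepsilon=c\ln\ln n/\ln n$, then $\varepsilon^{-1}\ln\varepsilon^{-1}\sim(\ln n)/c$. For large $n$, the first theorem then excludes failure when $c<1/160$, and the second produces it when $c>45$. □

The entrywise bound in the definition of flatness is essential. Closeness in total variation gives a much smaller threshold, which can be found exactly. The case $\tau=1$ below recovers the threshold $\gamma=1/2$ of Williams and Baird, and part (i) is a direct extension of their convergence result.

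**Theorem 5.0.2 (Total Variation Threshold)** *Let $0<\tau\le1$. Consider tasks in which, at each state, the next-state distributions of any two actions are within total variation distance $\tau$.*

*i. If $H<1+1/\tau$, no such task admits failure.*

*ii. If $H>1+1/\tau$, some such task admits failure. It can be chosen so that every transition probability is at least $(1-\tau)/n$.*

**Proof.** Note that $H<1+1/\tau$ is equivalent to $\gamma(1+\tau)<1$.

For (i), let $\bar u=\limsup\max_xu(x)$ along a run. By Proposition 2.1.1, all errors eventually lie in $[-o(1),\bar u+o(1)]$. Comparing a greedy action with an optimal one shows that its gap is at most $\gamma\tau\bar u+o(1)$. Every state is improved and backed up infinitely often, so $\bar u\le\gamma\tau\bar u+\gamma\bar u$. Hence $\bar u=0$, and the gaps of the policy actions are eventually zero.

For (ii), fix $\theta$ with $1<\theta<\gamma\tau/(1-\gamma)$. Let $M$ be the least integer with $\theta^{M-1}>n/(\gamma\tau)$. Since $M=O(\ln n)$, we can choose $n\ge M+2$ so large that
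$$\theta<\frac{\gamma\tau(1-M/n)}{1-\gamma+M/n}. \tag{9}$$
Pick distinct states $e,e',y_1,\dots,y_M$. Action 0 has reward 0 and uniform transitions. For $1\le i\le M$, action $i$ has reward $-\theta^i$. It moves to $y_i$ with probability $\tau$, and otherwise to a uniformly random state. With $\hat u$ the uniform average of $u$ over $X$, the cost of action $i$ minus that of action 0 is
$$\theta^i+\gamma\tau\big(u(y_i)-\hat u\big). \tag{10}$$

Start with $u=0$, with action $M$ at $e$ and action 0 elsewhere. Relax holding $X\setminus\{e\}$. Then $\hat u\ge\theta^M/n$, so action 1 is uniquely greedy by (10).

For $i=1,\dots,M$ in turn, apply every $I_x$, which installs action $i$, and relax holding $\{e',y_{i+1},\dots,y_M\}$. The held states have error zero. The others reach a common error $z\ge\theta^i/(1-\gamma+M/n)$, and $(1-M/n)z\le\hat u\le z$. By (9) and (10), the unique greedy action is now $i+1$ if $i<M$, and 0 if $i=M$.

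Finally, apply $I_x$ for all $x\ne e'$ and relax holding $\{e'\}$. This restores the initial pair with $e$ and $e'$ interchanged. Repeat with their roles exchanged, and apply the Finite Sweeps Lemma. □

## 6 Summary and Discussion

No fixed bound on the influence of actions, however small, makes asynchronous policy iteration safe for all tasks. An entrywise bound nevertheless protects it up to a horizon of $(1/\varepsilon)^{\Theta(1/\varepsilon)}$, whereas a total variation bound protects it only up to $1+1/\varepsilon$. At $\varepsilon=1/4000$, for example, Theorem 3.5.1 covers horizons beyond $10^{28}$, while the total variation threshold is 4001.

The two main proofs describe the same mechanism. A persistent oscillation needs on the order of $1/\varepsilon$ nested stages of amplification, and each stage uses up a fixed power of $1/\varepsilon$ in scale.

We have determined the order of the exponent but not its constant, and have not tried to optimize either bound. The counterexamples use $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ actions, so the threshold for a fixed number of actions remains open. It also remains open whether the convergence theorem extends to perturbations of a general rapidly mixing chain, in which the reference distribution depends on the current state.

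## 7 References

Bertsekas, D. P. & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming.* Belmont, MA: Athena Scientific.

Bertsekas, D. P. & Yu, H. (2010). Distributed asynchronous policy iteration in dynamic programming. *Proceedings of the Allerton Conference on Communication, Control, and Computing.*

Bertsekas, D. P. & Yu, H. (2012). Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research, 37*, 66-94.

Brokate, M. & Sprekels, J. (1996). *Hysteresis and Phase Transitions.* New York: Springer.

Chen, Y. (2026). Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: A certified counterexample. arXiv:2606.15978.

Frommer, A. & Szyld, D. B. (2023). On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *Numerical Algorithms, 92*, 639-664.

Mustafin, A., Olshevsky, A., & Paschalidis, I. C. (2024). On value iteration convergence in connected MDPs. arXiv:2406.09592.

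Oliviers, O. & Vinnicombe, G. (2026). Exploring starts are not enough: Counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* New York: Wiley.

Sharifnassab, A. & Sutton, R. S. (2026). Tabular TD descends the absolute Bellman error. arXiv:2612.31756.

Singh, S. P. & Gullapalli, V. (1993). *Asynchronous policy iteration with single-sided updates* (Working Paper). University of Massachusetts, Amherst.

Tian, T., Young, K., & Sutton, R. S. (2022). Doubly-asynchronous value iteration: Making value iteration asynchronous in actions. *Advances in Neural Information Processing Systems 35.*

Williams, R. J. & Baird, L. C., III (1993). *Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems* (Technical Report NU-CCS-93-11). Northeastern University, Boston, MA.
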